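# Sharp limits on the detection of intermittent false data injection attacks in linear systems with normal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Ghosh and Chatterjee label each measurement of a stochastic linear system as honest or corrupt, and bound the false positive error at samples whose two predecessors are honest. This article determines the price of labelling *every* sample. We consider a fully observed system with a known, normal, Schur stable matrix and unit sub-Gaussian noise. Attacks alter only the measurements, never corrupt two consecutive samples, and have norm at least $\rho$ whenever they are nonzero.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the steady-state modal variances under unit white noise. Suppose that a fixed error level $\delta\le1/4$ is required at each instant of an infinite horizon. Against causal attackers, the smallest $\rho^2$ that any detector can handle is of order
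$$1+\ln\lambda_1+\lambda_2+\dots+\lambda_d .$$
The slowest mode thus costs only the logarithm of its variance, while every other mode costs its full variance. Attackers who foresee the noise add a term of order $\lambda_2\ln(\lambda_1/\lambda_2)$. We prove bounds that match up to universal constants for all horizons and all $\delta\le1/4$, and find the exact asymptotic constant for scalar systems.

## 1. Introduction

An operator who suspects that a sensor channel has been hijacked needs to know which measurements to discard. A detector for this task can fail in two ways. It commits a *false positive error* when it rejects an honest sample, and a *false negative error* when it accepts a corrupt one.

The algorithm AD-CPS of Das, Ghosh and Chatterjee [1] comes with non-asymptotic bounds on both errors and assumes no attack model. Its false negative bound requires sufficiently large attacks. Its false positive bound is aimed at attackers who act intermittently, and applies to a sample only if the two preceding samples are honest. This condition is called *2-step honesty*. If every other sample is corrupted, no honest sample satisfies it.

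We ask how far *any* detector can extend such guarantees to all samples when attacks are never consecutive. The difficulty is that the record may consist of two interleaved trajectories, one genuine and one forged, with no majority to choose between them. Whether they can be told apart depends sharply on the number of slow modes. Let $a$ be close to one, and fix the error level over an infinite horizon. For the scalar system $A=a$, attacks of size about $4\sqrt{\ln(1/(1-a))}$ can be located. For $A=aI_2$, the attacks must have size of order $(1-a)^{-1/2}$.

### Related work

The labelling problem studied here comes from [1], which builds on the streaming anomaly detector of [2]. No lower bound is proved in [1]. In secure state estimation, recovery requires an honest majority of sensors [3]; see [4] for noisy systems and causal attackers. The robust Kalman filter of [5] tolerates corruption at randomly chosen times, at any rate below one half. Our attacker chooses the times and may corrupt exactly half of them.

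Couplings are an established source of lower bounds in adversarial classification [6], and perturbations that preserve the law of a Gaussian sample are studied in [7]. A separation between two information structures, oblivious and adaptive, is proved for mean testing in [8].

The closest probabilistic work concerns *shy couplings*, which keep two copies of a Markov process apart. They were introduced by Benjamini, Burdzy and Chen [9], and fixed-distance versions appear in [11]. Our planar construction (Trap I) is a discrete-time version of the *perverse coupling* described by Kendall [10]. Our causal detector uses the idea of testing by betting [12]. These works do not give the thresholds below, which to our knowledge are new even for $d=1$.

### Contributions of the article

The following statements concern the model of §2, in which $A$ is normal and Schur stable.

- **The limit for causal attacks.** Theorem 1 determines the smallest attack size that permits labelling, up to universal constants, jointly in the spectrum, dimension, horizon and error level. The lower bound holds for known Gaussian noise. The matching detector does not know the noise law.
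- **The value of foresight.** Theorem 2 does the same for attackers with an arbitrary information structure. The two limits can differ by an unbounded factor.
- **An exact constant.** Theorem 3 shows that for scalar systems, an infinite horizon and a fixed error level, both limits are $(4+o(1))\sqrt{\ln\lambda_1}$ as $\lambda_1\to\infty$.

### Organization

§2 states the question, and §3 presents the coupling principle and the detector. §4 and §5 contain the main results, and §6 gives examples. Auxiliary results are proved in Appendix A, and the three theorems in Appendices B–D.

### Notations and symbols

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The letter $C$ denotes a universal constant that may change from line to line, and $f\asymp g$ means $g/C\le f\le Cg$. The *class* of a time $s$ is its parity $c\in\{0,1\}$.

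## 2. Preliminaries

### 2.1 System description and problem statement

Consider the system in $\mathbb R^d$
$$x_t=Ax_{t-1}+w_t,\qquad z_t=x_t+v_t,\qquad x_0=v_0=0. \tag{1}$$
As in [1], $A$ is the closed-loop matrix and the attack $v$ affects only the measurement $z$. The time $t$ is *honest* if $v_t=0$ and *corrupt* otherwise. A nonzero initial state that is observed honestly can be removed by subtracting $A^tz_0$.

**Assumption 1.**

(a) The matrix $A$ is real, normal and Schur stable.

(b) The vectors $w_t$ are independent, and $\mathbb E e^{\langle\zeta,w_t\rangle}\le e^{\|\zeta\|^2/2}$ for all $\zeta\in\mathbb R^d$.

Let $a_1,\dots,a_d$ be the eigenvalues of $A$, in order of decreasing modulus. Define
$$\lambda_i=\frac1{1-|a_i|^2},\qquad R=\sum_{i\ge2}\lambda_i,\qquad \tau=\begin{cases}\lambda_2,&d\ge2,\\ 1,&d=1.\end{cases}$$
The $\lambda_i$ are the eigenvalues of $\Sigma=\sum_{k\ge0}A^k(A^k)^\top=(I-A^\top A)^{-1}$.

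**Definition 1.** An attack is *$\rho$-intermittent* if, almost surely, every corrupt time $t$ satisfies $\|v_t\|\ge\rho$ and $v_{t-1}=0$.

> **Q:** How large must $\rho$ be for some detector to label each sample correctly, with high probability, under every $\rho$-intermittent attack?

### 2.2 Data available to defenders and attackers

*Attackers.* Let $\mathcal F_t=\sigma(w_s,v_s:s\le t)$. An attack is *causal* if $w_{t+1}$ is independent of $\mathcal F_t$ for every $t$. This allows dependence on the current state, the whole history and private randomness. An *arbitrary* attack may have any joint law with the noise.

*Defenders.* A detector knows $A$ and $\rho$. At time $t$ it produces a possibly randomized label from $z_0,\dots,z_t$. Its *error at time $t$* is the probability that this label is wrong, which counts both false positives and false negatives.

**Definition 2.** Let $T\in\{1,2,\dots\}\cup\{\infty\}$ and $\delta\in(0,1/4]$. The *causal radius* $\rho_{\rm c}$ is the infimum of the $\rho$ for which some detector has error at most $\delta$ at each time $t\le T$. This must hold for every noise satisfying Assumption 1(b) and every causal $\rho$-intermittent attack. The radius $\rho_{\rm a}\ge\rho_{\rm c}$ is defined in the same way for arbitrary $\rho$-intermittent attacks.

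## 3. Interleaved trajectories: intuition and algorithm

### 3.1 A preliminary result

A *coupling* is a pair $(w,w')$ of standard Gaussian white noise sequences on one probability space. Let $x,x'$ be the corresponding states and let $\Delta=x-x'$. The coupling is *co-adapted* if each of $w_{s+1}$ and $w'_{s+1}$ is independent of the joint past up to time $s$.

**Lemma 1.** *Suppose that, almost surely, each $s\le t$ satisfies $\Delta_s=0$ or $\|\Delta_s\|\ge\rho$. Then every detector has error at least $\frac12\mathbb P(\Delta_t\ne0)$ at time $t$ under one of two $\rho$-intermittent attacks. Both attacks are causal if the coupling is co-adapted.*

### 3.2 Key intuition

The attacker wants to hold $\Delta$ outside a ball, while the dynamics pull it towards zero. In a plane, noise at right angles to $\Delta$ increases its length. This offsets the pull up to a distance comparable to the smaller of the two steady-state standard deviations.

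A line has no such direction. There $\Delta$ must change sign once every $\mathrm{poly}(\lambda_1)$ steps, and must do so by jumping across $(-\rho,\rho)$. Such jumps have probability $e^{-\Theta(\rho^2)}$, which explains the term $\ln\lambda_1$.

When $\lambda_1\gg\lambda_2$, the slow coordinate can change sign while the second coordinate makes a rare large excursion. An attacker who foresees the noise can arrange this. For a causal attacker, a fraction of the crossings stall until the excursion has decayed, and our detector exploits these.

### 3.3 The algorithm

Call a time $s$ *quiet* if $s=0$ or $\|z_s-Az_{s-1}\|<\rho/2$. Fix a window length $N\ge1$ and let $\mathcal I=\{\max(t-N,0),\dots,t\}$.

**Definition 3.** For $t>N$, an *audit* is a pair of tests on $(z_s)_{s\in\mathcal I}$, one for each class.

- It is *sound* if, for each $c$, the event that class $c$ is honest throughout $\mathcal I$ and fails its test has probability at most $\delta/4$.
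- It is *exclusive* if $\mathcal I$ contains a quiet time whenever both classes pass.

**Algorithm 1** (label at time $t$).

1. If $\mathcal I$ contains a quiet time, let $s$ be the last one. Declare $t$ honest if and only if $t-s$ is even.
2. Otherwise, declare $t$ honest if and only if the class of $t$ passes the audit.

**Lemma 2.** *Suppose that $t\le N$, or that the audit is sound and exclusive. Under a $\rho$-intermittent attack, the error of Algorithm 1 at time $t$ is at most*
$$\mathbb P\Big(\max_{s\in\mathcal I,\,s\ge1}\|w_s\|\ge\rho/2\Big)+\delta/2 .$$
*This is at most $\delta$ if $\rho^2>8d+16\ln(4N/\delta)$.*

Explicit audits are given in Appendices B–D.

## 4. Limits for causal attacks

**Theorem 1.** *Under Assumption 1, for all $d$, all $T$ and all $\delta\in(0,1/4]$,*
$$\rho_{\rm c}^2\asymp d+\ln\frac1\delta+\min\{\ln T,\ R+\ln\lambda_1\}.$$
*The lower bound holds even if the noise is known to be standard Gaussian.*

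The proof is in Appendix B.

**Remark 1** (The guarantees of [1]). The false negative bound in [1, §5] applies when
$$\tfrac12\|Av_{t-1}-v_t-(A-I)v_{t-2}\|$$
exceeds a threshold. Take $A=aI_2$ with $3/4\le a<1$ and standard Gaussian noise. That threshold is then $O(\sqrt{\ln(1/\delta)})$, uniformly in $a$ and $t$.

Apply Lemma 1 to Trap I of Appendix B with $\rho^2=\lambda_1/2$. This coupling satisfies $\|\Delta_s\|\ge a\|\Delta_{s-1}\|$, so the displayed quantity is at least $\rho/4$ at every corrupt time. It exceeds the threshold by an unbounded factor as $a\to1$. Nevertheless, the worst-case error of every detector at time $t$ is at least $\frac12-o(1)$ as $t\to\infty$. Hence, without 2-step honesty, no detector can keep both errors small under the energy condition of [1], even for attacks that are never consecutive.

**Remark 2** (Horizon). The spectrum matters only when $\ln T$ is at least of order $R+\ln\lambda_1$. For shorter horizons, Step 1 of Algorithm 1 with $N=T$ is already optimal up to constants. For longer horizons, the audit stops the growth in $T$, using a window polynomial in $\lambda_1/\delta$. We have not optimized the constants.

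**Remark 3** (Normality). Suppose that $A=JA_0J^{-1}$, with $J$ real and $A_0$ normal. Scale $J$ so that $\|J^{-1}\|=1$. Multiplication by $J^{-1}$ preserves Assumption 1(b) and shrinks attacks by a factor at most $\chi=\|J\|\|J^{-1}\|$. By symmetry, the radii of $A$ and $A_0$ differ by a factor at most $\chi$. Theorems 1 and 2 therefore extend to diagonalizable Schur stable matrices, with constants depending on $\chi$. Some such restriction is necessary; see §6.

## 5. Limits for attacks with arbitrary information structure

**Theorem 2.** *Under Assumption 1, for all $d$, all $T$ and all $\delta\in(0,1/4]$,*
$$\rho_{\rm a}^2\asymp d+\ln\frac1\delta+\min\Big\{\ln T,\ R+\tau\ln\frac{\lambda_1}{\tau}\Big\}.$$
*The lower bound holds even if the noise is known to be standard Gaussian.*

The proof is in Appendix C. The attacks constructed there need a preview of at most $\tau$ noise samples. For scalar systems, foresight does not even change the leading constant.

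**Theorem 3.** *Let Assumption 1 hold with $d=1$. Let $T=\infty$ and fix $\delta\in(0,1/4]$. As $\lambda_1\to\infty$, both $\rho_{\rm c}$ and $\rho_{\rm a}$ equal $(4+o(1))\sqrt{\ln\lambda_1}$.*

The proof is in Appendix D.

## 6. Examples

Take $d=2$, $T=\infty$ and $\delta=1/4$, and let $\lambda=1/(1-a^2)$ be large. Theorems 1 and 2 give the following orders.

| $A$ | $\rho_{\rm c}^2$ | $\rho_{\rm a}^2$ |
|---|---|---|
| $\mathrm{diag}(a,0)$ | $\ln\lambda$ | $\ln\lambda$ |
| $\mathrm{diag}(a,a_2)$ with $\lambda_2=\ln\lambda$ | $\ln\lambda$ | $(\ln\lambda)^2$ |
| $\mathrm{diag}(a,a_2)$ with $\lambda_2=\sqrt\lambda$ | $\sqrt\lambda$ | $\sqrt\lambda\,\ln\lambda$ |
| $a$ times a rotation | $\lambda$ | $\lambda$ |

All four systems have the same $\|A\|$, and their values of $\operatorname{tr}\Sigma$ agree within a factor of two. Neither quantity predicts the radius. The last row shows that a single lightly damped oscillation is enough to make labelling hard.

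The formulas can fail for non-normal matrices. Let $A=\begin{pmatrix}0&h\\0&0\end{pmatrix}$ with $h\ge1$, so that $\sum_kA^k(A^k)^\top=\mathrm{diag}(1+h^2,1)$. Take $w'=w$ until the second noise coordinate first has modulus at least $h$, and reverse its sign at that time. Afterwards, couple that coordinate by the half-turn (5) of Appendix B. Then $\|\Delta_s\|\ge h$ from the reversal onwards. Lemma 1 gives $\rho_{\rm c}\ge h$, which is far larger than $\sqrt{\ln h}$.

## 7. Conclusion

For stable normal systems we have determined, up to universal constants, how large intermittent injections must be for every sample to be labelled reliably. The answer singles out the slowest mode and depends on whether the attacker can foresee the noise. The corresponding limits for general non-normal systems and for partial observations remain open.

## Appendix A. Analysis of the algorithm

**Proof of Lemma 1.** In the first scenario, the state is $x$ and the attack is $-\Delta_s$ at odd times $s\le t$. In the second, the state is $x'$ and the attack is $\Delta_s$ at even times $s\le t$. The attacks vanish at all other times. Both are $\rho$-intermittent, and both are causal if the coupling is co-adapted.

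In both scenarios the record up to time $t$ is $x_s$ at even times and $x'_s$ at odd times. On $\{\Delta_t\ne0\}$ the correct labels differ. Hence the two errors sum to at least $\mathbb P(\Delta_t\ne0)$. ∎

**Lemma A.1.** *Let $Y_k=\sum_{j\le k}H_jw_j$ for $k\le n$, with deterministic matrices $H_j$. Let $\Gamma=\sum_jH_jH_j^\top$, and let $\nu>0$ satisfy $\|\Gamma\|\le\nu$. Then $\mathbb E\|Y_n\|^2\le\operatorname{tr}\Gamma$, and for $y\ge0$,*
$$\mathbb P\big(\max_k\|Y_k\|^2>2\operatorname{tr}\Gamma+4\nu y\big)\le e^{-y}.$$

*Proof.* The argument is standard. Assumption 1(b) implies that $w_j$ is centred with covariance at most $I$, which gives the first claim. For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|Y_n\|^2/(4\nu)}=\mathbb Ee^{\langle g,Y_n\rangle/\sqrt{2\nu}}\le\mathbb Ee^{g^\top\Gamma g/(4\nu)}=\det\Big(I-\frac\Gamma{2\nu}\Big)^{-1/2}\le e^{\operatorname{tr}\Gamma/(2\nu)}.$$
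Apply Doob's inequality to the submartingale $e^{\|Y_k\|^2/(4\nu)}$. ∎

**Proof of Lemma 2.** Suppose that $\|w_s\|<\rho/2$ for all $s\ge1$ in $\mathcal I$. If such an $s$ is corrupt, then $z_s-Az_{s-1}=w_s+v_s$, so $s$ is not quiet. If $s-1$ and $s$ are both honest, then $s$ is quiet. Thus quiet times are honest, and every other time in $\mathcal I$ has the label opposite to that of its predecessor. Step 1 is therefore correct.

If there is no quiet time, then $t>N$ and the labels alternate throughout $\mathcal I$. Outside an event of probability at most $\delta/2$, the honest class passes. The other class then fails by exclusivity, so Step 2 is correct. The last claim follows from Lemma A.1 with $\Gamma=I$ and a union bound. ∎

### Separating the slowest mode

Replacing $(A,w_t,v_t)$ by $(-A,(-1)^tw_t,(-1)^tv_t)$ preserves the problem. If $a_1$ is real, we may therefore assume that $a:=a_1\ge0$, and we let $u$ be a corresponding unit eigenvector. If $a_1$ is not real, then $\lambda_1=\lambda_2$, and we put $u=0$ and $a=0$.

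Let $\Pi=I-uu^\top$ and $S=1+2R$. In both cases $A^\top u=au$ and $\Pi A=A\Pi$, and
$$\|A\Pi\|^2\le1-1/\tau,\qquad\|\Pi\Sigma\|\le\tau,\qquad\max\{d,\tau,\operatorname{tr}(\Pi\Sigma)\}\le S .$$

**Lemma A.2.** *Let $X_s=\Pi\sum_{j=j_0}^sA^{s-j}w_j$. Over any $n$ consecutive times,*
$$\mathbb E\max_s\|X_s\|^2\le C\big(S+\tau\ln(1+n/\tau)\big).$$

*Proof.* For $1\le2^k\le\tau$, let $\Pi_k$ be the spectral projection of $\Pi\Sigma$ for the interval $[2^k,2^{k+1})$. It commutes with $A$. For $y$ in its range and $0\le i<2^k$,
$$\|A^iy\|^2\ge(1-2^{-k})^i\|y\|^2\ge\|y\|^2/3 .$$
Cover the $n$ times by $\lceil n2^{-k}\rceil$ intervals of $2^k$ times each. On an interval with right endpoint $s^*$,
$$\|\Pi_kX_s\|^2\le3\Big\|\sum_{j=j_0}^s\Pi_kA^{s^*-j}w_j\Big\|^2 .$$
Apply Lemma A.1 with $\Gamma\preceq\Pi_k\Sigma$ and $\nu=2^{k+1}$. A union bound and integration give
$$\mathbb E\max_s\|\Pi_kX_s\|^2\le6\operatorname{tr}(\Pi_k\Sigma)+24\cdot2^k\big(1+\ln\lceil n2^{-k}\rceil\big).$$
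Sum over $k$, using $\ln\lceil n2^{-k}\rceil\le\ln(1+n/\tau)+\ln(\tau2^{-k})$ and $\sum_k2^k(1+\ln(\tau2^{-k}))\le C\tau$. ∎

### The gap between the two classes

Define the observable quantities
$$D_s=(-1)^s(z_s-Az_{s-1}),\qquad\xi_s=(-1)^s(z_s-A^2z_{s-2}),$$
and put $p_s=\langle u,D_s\rangle$ and $q_s=\Pi D_s$. A time $s\ge1$ is quiet exactly when $\|D_s\|<\rho/2$. Moreover,
$$D_s=AD_{s-1}+\xi_s,\qquad p_s=ap_{s-1}+\langle u,\xi_s\rangle. \tag{2}$$
If $s-2$ and $s$ are honest, then $\xi_s$ equals $\tilde\xi_s:=(-1)^s(w_s+Aw_{s-1})$. By Lemma A.1,
$$\mathbb P(\|\tilde\xi_s\|^2>4d+8y)\le e^{-y}. \tag{3}$$
A sum of $\langle u,x_s\rangle$ over $L$ distinct times has the form in Lemma A.1. By Young's convolution inequality, it has
$$\Gamma\le L/(1-a)^2\le4L\lambda_1^2. \tag{4}$$

A *block* is a set $B$ of $2L+1$ consecutive times. Class $c$ of the sequence $z$ is *$b$-regular* on $B$ if:

- **(R1)** $\|\xi_s\|\le b$ whenever $s-2$ and $s$ are class-$c$ times in $B$;
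- **(R2)** $|\sum_s\langle u,z_s\rangle|\le Lb/2$ for the sum over the class-$c$ times among the first $2L$ times of $B$, and also among the last $2L$.

**Lemma A.3.** *If both classes are $b$-regular on $B$, then $|p_s|\le b$ at one of the last $2L$ times of $B$.*

*Proof.* The sum of $p_s$ over these times is a combination of the four sums in (R2), with coefficients of modulus at most one. Its modulus is therefore at most $2Lb$. If $|p_s|>b$ at all these times, then (2), (R1) and $a\ge0$ rule out a change of sign. The modulus would then exceed $2Lb$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Lower bound

The *half-turn* couples two standard normal variables by $\Phi(g')=\Phi(g)+\frac12\pmod 1$. Since $\Phi$ is $\frac12$-Lipschitz,
$$|g-g'|\ge1. \tag{5}$$
We also use the Mills ratio bound, valid for $\kappa>0$:
$$\bar\Phi(\kappa)\ge\frac{\kappa\, e^{-\kappa^2/2}}{\sqrt{2\pi}\,(1+\kappa^2)}\ge\frac\kappa3e^{-3\kappa^2/2}. \tag{6}$$
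In particular, $2\bar\Phi(\rho)\ge e^{-2\rho^2}$ for $\rho\ge1$. In all couplings below, orthonormal noise coordinates that are not mentioned are equal in $w$ and $w'$, and independent of the coupled ones.

Apply the half-turn to every coordinate of $w_1$. Lemma 1 with $t=1$ gives $\rho_{\rm c}^2\ge d$, so only $\rho\ge1$ needs further attention. Next, reverse the sign of one coordinate of $w_1$ whenever its modulus is at least $\rho$. The error is then at least $\frac12e^{-2\rho^2}$, and so
$$\rho_{\rm c}^2\ge\tfrac12\ln\tfrac1{2\delta}\ge\tfrac14\ln\tfrac1\delta .$$

Call a coupling a *$\rho$-trap* if it has the following two properties.

- While $\Delta$ is zero, it leaves zero at each step with conditional probability at least $e^{-2\rho^2}$.
- From the moment it leaves zero, $\|\Delta_s\|\ge\rho$ forever.

For a trap, $\mathbb P(\Delta_t\ne0)>1/2$ once $t\ge e^{2\rho^2}$. If co-adapted traps exist for all $1\le\rho^2\le h$, Lemma 1 therefore gives
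$$\rho_{\rm c}^2\ge\min\{h,\tfrac12\ln T\}. \tag{7}$$
Without co-adaptedness, the same bound holds for $\rho_{\rm a}$.

**Trap I: $h=R/2$.** Decompose $\mathbb R^d$ orthogonally into invariant lines for the real eigenvalues and invariant planes for the conjugate pairs. Sort the lines by decreasing $\lambda_i$ and merge them consecutively into planes, leaving at most one line over.

Let $\mu_j$ be the smaller of the two values $\lambda_i$ in the $j$th plane. Then $\sum_j\mu_j\ge R/2$, and $\|Ay\|^2\ge(1-1/\mu_j)\|y\|^2$ on that plane. Write $y^{(j)}$ for the projection of $y$ onto it. Put $\vartheta=\rho^2/\sum_j\mu_j\le1$ and
$$\mathcal K=\{y:\|y^{(j)}\|^2\ge\vartheta\mu_j\text{ for all }j\}.$$
This set is symmetric, and its points have norm at least $\rho$.

While $\Delta=0$, take $w'_s=-w_s$ if $2w_s\in\mathcal K$, and $w'_s=w_s$ otherwise. The probability of entering $\mathcal K$ is $\prod_je^{-\vartheta\mu_j/8}=e^{-\rho^2/8}$. Afterwards, in each plane, apply the half-turn in a direction orthogonal to $A\Delta_{s-1}^{(j)}$. Then
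$$\|\Delta_s^{(j)}\|^2\ge(1-1/\mu_j)\vartheta\mu_j+1\ge\vartheta\mu_j ,$$
so $\Delta$ stays in $\mathcal K$. This trap is co-adapted.

The remaining traps use the following coupling.

**Lemma B.1.** *For every $\kappa>0$ there are standard Gaussian vectors $(U,V)$ and $(U',V')$ in $\mathbb R^2$ such that, almost surely, one of the following holds:*

*(i) $U-U'\ge\bar\Phi(\kappa)$;*

*(ii) $U-U'\le-\kappa$ and $|V-V'|\ge\kappa$.*

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$, and let $\eta=\bar\Phi(\kappa)/2<1/4$. The sets
$$E=\{y:\Phi(y_1)\le\eta\},\qquad F=\{y:\tfrac14\le\Phi(y_1)\le\tfrac12,\ |y_2|\ge\kappa\}$$
are disjoint, and each has mass $\eta$. Split them by the sign of $y_2$ into $E^\pm$ and $F^\pm$. Transport $\gamma$ from $E^\pm$ to $-F^\pm$ and from $F^\pm$ to $-E^\pm$ in any way. All resulting pairs satisfy (ii).

It remains to transport $\gamma$ from $O=(E\cup F)^c$ to $-O$. Let
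$$f(y)=\gamma(O\cap\{y_1\le y\}),\qquad g(y)=\gamma((-O)\cap\{y_1\le y\}).$$
Use the quantile coupling $f(U)=g(U')$, and draw the second coordinates from their conditional laws. The definitions of $E$ and $F$ give:

- $f(U)\le\Phi(U)-\eta$, and $f(U)=\Phi(U)-2\eta$ if $U\ge0$;
- $g(U')\ge\Phi(U')-\eta$, and $g(U')=\Phi(U')$ if $U'\le0$.

The two inequalities imply $U\ge U'$, so $U\ge0$ or $U'\le0$. In either case $\Phi(U)-\Phi(U')\ge\eta$. Hence $U-U'\ge2\eta$, which is (i). ∎

**Trap II: $h=\frac2{27}\ln\lambda_1$.** We may assume that $a_1$ is real and $\lambda_1\ge2$, since otherwise $\ln\lambda_1\le1+R$ and this trap is not needed. Then $a\ge1/2$. Put $\kappa=3\rho$. By (6),
$$\bar\Phi(\kappa)\ge\rho/\lambda_1\ge(1-a)\rho .$$

Write $\alpha_s=\langle u,\Delta_s\rangle$. Leave zero by reversing $\langle u,w_s\rangle$ the first time its modulus is at least $\rho$. Afterwards proceed as follows.

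- If $|\alpha_{s-1}|\ge2\rho$, use equal noises. Then $|\alpha_s|\ge\rho$.
- If $\rho\le\alpha_{s-1}<2\rho$, couple the $u$-coordinates as $U,U'$ in Lemma B.1. In case (i), $\alpha_s\ge a\rho+(1-a)\rho=\rho$. In case (ii), $\alpha_s\le2\rho-3\rho=-\rho$.
- If $-2\rho<\alpha_{s-1}\le-\rho$, use $-U,-U'$ instead.

This is a co-adapted trap. The two bounds at $t=1$, together with (7) for Traps I and II, prove the lower bound.

### B.2 Upper bound

For finite $T$, Lemma 2 with $N=T$ gives
$$\rho_{\rm c}^2\le\rho_{\rm a}^2\le8d+16\ln(4T/\delta). \tag{8}$$
It remains to prove $\rho_{\rm c}^2\le CH$ for $T=\infty$, where $H=S+\ln(\lambda_1/\delta)$. Let $K$ be a large universal constant, and set
$$b=\sqrt{KH},\quad r=20b,\quad m=\lceil6\tau\rceil,\quad L=\lceil\lambda_1^2\rceil,\quad k_0=1+\lfloor\log_2\tau\rfloor,$$
$$n=\lceil200\cdot16^{k_0}/\delta\rceil,\qquad\Lambda=k_0\sqrt{8n/\delta},\qquad N=n(2L+2+k_0^2m).$$
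Then
$$\|A^m\Pi\|\le e^{-3}\le\tfrac1{16},\qquad2^{-k_0}n>4\Lambda,\qquad\ln(N/\delta)\le CH. \tag{9}$$
By Lemma 2, it suffices to construct an audit that is exclusive for $\rho\ge4r$ and sound for causal attacks.

**The audit.** Split the last $N$ times of $\mathcal I$ into $n$ *rounds* of equal length. The first $2L+1$ times of a round form its block. Say that a time $s$ has *level $k$* if
$$|p_s|\le b\quad\text{and}\quad\|q_s\|\le2^kr .$$
A time of level $0$ is quiet.

In each round, look for the first time of level $k_0$ among the last $2L$ times of the block. If there is one, start *attempt $k_0$* there. Attempt $k\ge1$, started at a time $\sigma$ of level $k$, runs as follows. Let $\sigma'=\sigma+m$, and let $\theta$ be the first $s\ge\sigma'$ such that
$$|p_s|\notin(b,r]\quad\text{or}\quad s=\sigma+km .$$
The attempt *succeeds* if $\theta$ has level $k-1$. In that case, if $k\ge2$, attempt $k-1$ starts at $\theta$. After a failure, the round has no further attempts.

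Let $\varepsilon\in\{\pm1\}$ satisfy $\varepsilon p_{\sigma'}=|p_{\sigma'}|$, with $\varepsilon=1$ if $p_{\sigma'}=0$. For each class $c$, define
$$M_s^c=\sum_{\substack{\sigma+2\le j\le s\\ j\text{ of class }c}}A^{s-j}\xi_j,\qquad G^c=\varepsilon\sum_{j\text{ of class }c}\mathbf 1\{\sigma'\le j-2<\theta\}\langle u,\xi_j\rangle .$$
The *score* of class $c$ in the attempt is
$$Z^c=\frac1r\Big(|\langle u,M^c_{\sigma'}\rangle|+G^c+2^{2-k}\max_{\sigma<s\le\sigma+km}\|\Pi M^c_s\|+2\|\Pi M^c_{\sigma+km}\|\Big).$$
All the times involved lie within the round.

Let $n_k$ be the number of rounds containing attempt $k$, and let $n_0$ be the number in which attempt $1$ succeeds. Class $c$ passes if both of the following hold.

- **(P1)** Within $\mathcal I$, the class-$c$ times satisfy $\|\Pi z_s\|\le\sqrt\tau\,b$, and also $\|\xi_s\|\le b$ when $s-2\in\mathcal I$. Moreover, (R2) holds for class $c$ on every block.
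- **(P2)** For each $1\le k\le k_0$, the scores $Z^c$ of the attempts numbered $k$ sum to at most $n_k/8+\Lambda$.

**Exclusivity.** Suppose that both classes pass and that no time in $\mathcal I$ is quiet. We claim that every attempt satisfies
$$\mathbf 1\{\text{the attempt fails}\}\le\tfrac14+Z^0+Z^1. \tag{10}$$
By (2), for $s>\sigma$,
$$D_s=A^{s-\sigma}D_\sigma+A^{s-\sigma-1}\xi_{\sigma+1}+M_s^0+M_s^1. \tag{11}$$
In particular, $|p_{\sigma'}|\le2b+\sum_c|\langle u,M^c_{\sigma'}\rangle|$.

For $\sigma'\le s<\theta$ we have $|p_s|>b$. Induction using (2) and (P1) shows that $\varepsilon p_s>b$ at these times, and that
$$-b\le\varepsilon p_{s+1}\le\varepsilon p_s+\varepsilon\langle u,\xi_{s+1}\rangle .$$
The sum $\varepsilon\sum_{j=\sigma'+1}^\theta\langle u,\xi_j\rangle$ differs from $G^0+G^1$ by at most $2b$. Since $5b=r/4$, it follows that
$$0\le\frac{\varepsilon p_\theta+b}r\le\frac14+\frac1r\sum_c\big(|\langle u,M^c_{\sigma'}\rangle|+G^c\big). \tag{12}$$
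The last two terms of each score are nonnegative, so (10) holds for a successful attempt. A failed attempt falls into one of three cases.

1. **$|p_\theta|>r$.** Then $\varepsilon p_\theta>r$, and (12) gives (10).
2. **$\|q_\theta\|>2^{k-1}r$.** By (9) and (11),
$$\sum_c\|\Pi M^c_\theta\|\ge2^{k-1}r-2^{k-4}r-b\ge2^{k-2}r .$$
The third terms of the scores contribute at least one.
3. **$b<|p_\theta|\le r$.** Then $\theta=\sigma+km$. Since $\theta$ is not quiet, $\|q_\theta\|\ge r$. By (9) and (11),
$$\sum_c\|\Pi M^c_\theta\|\ge r-8^{-k}r-b\ge r/2 .$$
The fourth terms contribute at least one.

This proves (10). Summing it over the attempts numbered $k$ and using (P2) gives $n_k-n_{k-1}\le n_k/2+2\Lambda$. Equivalently,
$$n_{k-1}+4\Lambda\ge(n_k+4\Lambda)/2 .$$
By (P1), $\|q_s\|\le2\sqrt\tau\,b\le2^{k_0}r$ throughout the rounds. Lemma A.3 therefore gives $n_{k_0}=n$. Hence $n_0\ge2^{-k_0}n-4\Lambda>0$. Some time has level $0$ and is quiet, which is a contradiction.

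**Soundness.** If class $c$ is honest throughout $\mathcal I$, then (P1) is a statement about the true state $x$. It consists of at most $4N$ inequalities. Apply (3), (4) and Lemma A.1 with $y=\ln(32N/\delta)\le CH$. For large $K$, the state violates one of these inequalities with probability at most $\delta/8$.

For (P2), define $\tilde M^c,\tilde G^c,\tilde Z^c$ by replacing $\xi_j$ with $\tilde\xi_j$, while keeping $\sigma,\theta,\varepsilon$ as computed from the record. If class $c$ is honest throughout $\mathcal I$, then $Z^c=\tilde Z^c$. We bound $\tilde Z^c$ without conditioning on that event.

The times $\sigma$ and $\theta$, set to infinity if the attempt does not occur, are stopping times of $(\mathcal F_s)$. By causality, given $\mathcal F_\sigma$, the vectors $w_j$ with $j>\sigma$ are independent and satisfy Assumption 1(b). Furthermore,
$$\tilde M^c_s=(-1)^c\sum_{j=j_0}^{s'}A^{s-j}w_j ,$$
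where $j_0\in\{\sigma+1,\sigma+2\}$ has class $1-c$, and $s'\in\{s-1,s\}$ has class $c$. Lemmas A.1 and A.2 give, conditionally on $\mathcal F_\sigma$,
$$\mathbb E\langle u,\tilde M^c_{\sigma'}\rangle^2\le m\le7S,\qquad\mathbb E\max_s\|\Pi\tilde M^c_s\|^2\le CkS,\qquad\mathbb E\|\Pi\tilde M^c_{\sigma+km}\|^2\le S .$$

In $\tilde G^c$, the coefficient of $\langle u,\tilde\xi_j\rangle$ is $\mathcal F_{j-2}$-measurable. The variable $\tilde\xi_j$ is centred, $\mathcal F_j$-measurable and independent of $\mathcal F_{j-2}$. Thus $\tilde G^c$ is a martingale sum along the times of class $c$. Its conditional mean is zero, and its conditional second moment is at most $2km\le14kS$. For large $K$, we conclude that
$$\mathbb E[\tilde Z^c\mid\mathcal F_\sigma]\le C\sqrt S/r\le\tfrac18,\qquad\mathbb E[(\tilde Z^c)^2\mid\mathcal F_\sigma]\le CkS/r^2\le k_0 .$$

Fix $k$. In each round take the centred score $\tilde Z^c-\mathbb E[\tilde Z^c\mid\mathcal F_\sigma]$ of attempt $k$, or zero if that attempt does not occur. These variables are martingale differences across rounds, so their sum has variance at most $nk_0$. By Chebyshev's inequality, it exceeds $\Lambda$ with probability at most $\delta/(8k_0)$.

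A union bound over $k$ shows that class $c$ is honest and violates (P2) with probability at most $\delta/8$. The audit is sound, and Theorem 1 follows. ∎

## Appendix C. Proof of Theorem 2

### C.1 Lower bound

Since $\rho_{\rm a}\ge\rho_{\rm c}$, only the term $\tau\ln(\lambda_1/\tau)$ needs proof. If $\tau<2$, it is covered by Theorem 1. We may thus assume that $\lambda_1>\tau\ge2$, so $a_1$ is real.

**Trap III: $h=\frac n{216}\ln(\lambda_1/\tau)$, where $n=\lfloor\tau/2\rfloor\ge\tau/4$.** On an invariant line or plane orthogonal to $u$, we have $A=|a_2|Q$ with $Q$ orthogonal. Take a unit vector $e_0$ there and let $e_s=Q^se_0$. The coordinates $\alpha_s=\langle u,\Delta_s\rangle$ and $\beta_s=\langle e_s,\Delta_s\rangle$ satisfy
$$\alpha_s=a\alpha_{s-1}+\langle u,w_s-w'_s\rangle,\qquad\beta_s=|a_2|\beta_{s-1}+\langle e_s,w_s-w'_s\rangle .$$
Put $\kappa=12\rho/\sqrt n$. Bernoulli's inequality and (6) give
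$$|a_2|^{2n}\ge\frac12,\qquad a^{2n}\ge1-\frac n{\lambda_1}\ge\frac12,\qquad\bar\Phi(\kappa)\ge\frac{\kappa\tau}{3\lambda_1}\ge\frac{8\rho\sqrt n}{\lambda_1}.$$

Leave zero as in Trap II, so that $|\alpha|\ge2\rho$. Then proceed in stages of $2n$ steps. We show that a stage starting with $|\alpha|\ge2\rho$ ends with $|\alpha|\ge2\rho$, and keeps $\|\Delta\|\ge\rho$ in between. Number its times $1,\dots,2n$.

If $|\alpha_0|\ge4\rho$, equal noises suffice. Otherwise, by symmetry, suppose that $2\rho\le\alpha_0<4\rho$. Consider the two orthonormal coordinates of the stage's noise
$$V=\frac1{\sqrt n}\sum_{s=1}^n\langle e_s,w_s\rangle,\qquad U=\frac1{\sqrt n}\sum_{s=n+1}^{2n}\langle u,w_s\rangle ,$$
and their counterparts $V',U'$. If $|\beta_0|<4\rho$, couple them by Lemma B.1. If $|\beta_0|\ge4\rho$, couple only $U,U'$ in that way and take $V'=V$. In both cases,
$$w_s-w'_s=\begin{cases}(V-V')\,e_s/\sqrt n,&s\le n,\\ (U-U')\,u/\sqrt n,&s>n.\end{cases}$$
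In particular, $\alpha_s=a^s\alpha_0\ge\rho$ for $s\le n$.

If $U-U'\ge\bar\Phi(\kappa)$, then $\alpha_s\ge\rho$ throughout the stage, and
$$\alpha_{2n}\ge2\rho(1-n/\lambda_1)+\tfrac12\sqrt n\,\bar\Phi(\kappa)\ge2\rho .$$

Otherwise $U-U'\le-\kappa$, and $\alpha_{2n}\le4\rho-\frac12\sqrt n\,\kappa=-2\rho$. In this case $|\beta_n|\ge2\rho$. This is immediate if $|\beta_0|\ge4\rho$. If $|\beta_0|<4\rho$, then $|V-V'|\ge\kappa$, which gives $|\beta_n|\ge\frac12\sqrt n\,\kappa-4\rho=2\rho$. Therefore $|\beta_s|\ge\rho$ for $n<s\le2n$, as required.

Given the joint past, each step before leaving zero and each later stage has a determined length and the standard Gaussian law, for both $w$ and $w'$. Both sequences are therefore standard Gaussian white noises. We have constructed a trap, and (7) completes the lower bound.

### C.2 Upper bound

In view of (8), it suffices to prove $\rho_{\rm a}^2\le CH$ for $T=\infty$, where now
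$$H=S+\tau\ln(\lambda_1/\tau)+\ln(1/\delta).$$
Note that $\ln\lambda_1\le H$. For a large universal constant $K$, set
$$b=\sqrt{KH},\quad L=\lceil\lambda_1^2/\tau\rceil,\quad n=\lceil8\ln(8/\delta)\rceil,\quad g=\lceil\lambda_1\ln(8nd\lambda_1/\delta)\rceil ,$$
and $N=n(g+2L+1)$. Then $\ln(N/\delta)\le CH$.

Split the last $N$ times of $\mathcal I$ into $n$ rounds, each consisting of $g$ unused times followed by a block. Class $c$ is *$b$-tame* on a block if it is $b$-regular there and $\|\Pi z_s\|\le b$ at its class-$c$ times. A class passes if it is $b$-tame on more than half of the blocks.

**Exclusivity.** If both classes pass, they are tame on a common block. By Lemma A.3, that block contains a time with $|p_s|\le b$ and $\|q_s\|\le2b$. This time is quiet if $\rho>6b$.

**Soundness.** It suffices to show that class $c$ of the true state $x$ passes with probability at least $1-\delta/4$. This event does not involve the attack.

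Let $t_i$ be the time just before round $i$. On the block of that round, write
$$x_s=A^{s-t_i}x_{t_i}+\hat x_s,\qquad\hat x_s=\sum_{j=t_i+1}^sA^{s-j}w_j .$$
We have $\mathbb E\|A^gx_{t_i}\|^2\le e^{-g/\lambda_1}d\lambda_1\le\delta/(8n)$. Hence, with probability at least $1-\delta/8$, the first term has norm at most one on every block. On this event, and for $b\ge4$, the sequence $x$ is $b$-tame wherever $\hat x$ is $(b/2)$-tame.

On a given block, $\hat x$ can fail to be $(b/2)$-tame in three ways.

- By (3), condition (R1) fails with probability at most $L\exp(d/2-b^2/32)$.
- By (4) and Chebyshev's inequality, (R2) fails with probability at most $128\lambda_1^2/(Lb^2)\le128/K$.
- By Lemma A.2 and $(2L+1)/\tau\le5(\lambda_1/\tau)^2$, the bound on $\|\Pi\hat x_s\|$ fails with probability at most $C/K$.

For large $K$, these probabilities sum to at most $1/4$. The sequences $\hat x$ in different rounds are independent. By Hoeffding's inequality, at least half of the blocks fail with probability at most $e^{-n/8}\le\delta/8$. The audit is sound, and Lemma 2 completes the proof. ∎

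## Appendix D. Proof of Theorem 3

Fix $\epsilon\in(0,1)$. All limits are taken as $\lambda_1\to\infty$.

**Upper bound.** Let $\rho=(4+\epsilon)\sqrt{\ln\lambda_1}$, $L=\lceil\lambda_1^2\rceil$ and $N=2L$. For $t>N$, the window is a single block. The first term in Lemma 2 is at most $2(N+1)e^{-\rho^2/8}$, which tends to zero.

Let a class pass if it satisfies (R1) with $b=0.9\rho$, and its two sums in (R2) have modulus less than $L\rho/4$. By the sub-Gaussian tail bound and (4), the true state fails with probability at most
$$2Le^{-0.81\rho^2/4}+128/\rho^2\to0 .$$

Suppose that both classes pass and there is no quiet time. Then $|p_s|\ge\rho/2$ throughout. A change of sign would require $|\xi_s|\ge(1+a)\rho/2$, which exceeds $0.9\rho$ once $a>0.8$. The sum of $p_s$ over the last $2L$ times therefore has modulus at least $L\rho$. As in Lemma A.3, this contradicts the bounds on the four sums. The audit is eventually sound and exclusive, so $\rho_{\rm a}\le\rho$.

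**Lower bound.** Let $\rho=(4-\epsilon)\sqrt{\ln\lambda_1}$ and $t=\lceil\lambda_1^2/\rho^4\rceil$, and take standard Gaussian noise. For a path $x=(x_0,\dots,x_t)$, let $\sigma$ be the first time with $|w_\sigma|\ge\rho/2$. Define
$$(\Psi x)_s=x_s-2w_\sigma\mathbf 1\{s\ge\sigma\},$$
with $\Psi x=x$ if there is no such time. By the first inequality in (6), $t\bar\Phi(\rho/2)\to\infty$. Hence $\mathbb P(\sigma\le t)\to1$.

The innovations of $\Psi x$ are $w_s$ before $\sigma$, then $-w_\sigma$, and $w_s-2(1-a)w_\sigma$ after $\sigma$. Thus $\Psi$ is an involution. The sign reversal preserves the Gaussian law, so the chain rule for relative entropy gives
$$\mathrm{KL}\big(\mathrm{Law}(\Psi x)\,\|\,\mathrm{Law}(x)\big)\le2t(1-a)^2\,\mathbb E\big[w_1^2\,\big|\,|w_1|\ge\rho/2\big]=O(t\rho^2/\lambda_1^2)\to0 .$$

Let the first attack report $(\Psi x)_s$ in place of $x_s$ at odd times $s\le t$, and let the second do so at even times. Both are causal and $\rho$-intermittent. The first attack on the path $x$ produces the same record as the second attack on the path $\Psi x$. When $\sigma\le t$, the correct labels at time $t$ are opposite.

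By Pinsker's inequality, the laws of $x$ and $\Psi x$ are at total variation distance $o(1)$. The errors under the two attacks therefore sum to at least $1-o(1)$. One of them eventually exceeds $\delta$, so $\rho_{\rm c}\ge\rho$. ∎
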